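# Typical Columns of the Matrix Exponential on Power-Law Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many non-zeros does it take to approximate a *typical* column of the exponential of a random-walk matrix to 1-norm error $\varepsilon$? Let $L=\log(1/\varepsilon)$, and suppose the degree distribution is bounded by a power law with exponent $a>2$. On every such undirected graph, a simple local algorithm handles 99% of the columns in work $\exp\{(1+o(1))L^2/(4(a-2)\log L)\}$, independent of the graph size and the maximum degree. A lower bound on the number of non-zeros shows that the constant in the exponent is optimal. For directed graphs with the power-law bound on both in- and out-degrees, the work is again independent of size, but its optimal worst-case growth is doubly exponential in $L/\log L$. For the configuration model with a limiting power law of exponent $2<a<3$ and minimum degree at least three, the answer in the large-graph limit is $\varepsilon^{-(3-a)/(a-2)+o(1)}$, and we determine the second-order term. On these random graphs, Gauss-Southwell relaxation is slower by a power of $1/\varepsilon$.

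## 1 Introduction

Columns of the matrix exponential serve as similarity scores for ranking, link prediction, and community detection. We study the vector
$$x=\exp\{P\}e_c ,$$
where $P=GD^{-1}$ is the column-stochastic matrix of a graph on $n$ nodes, $D$ holds the out-degrees $d_v\ge1$, and $c$ is a seed node. Let $z_c(\varepsilon)$ be the least number of non-zeros in a vector within 1-norm distance $\varepsilon$ of $x$.

Gleich and Kloster [6] bound this quantity for the worst seed of a power-law graph, and the bound necessarily grows with the maximum degree. Their experiments measure something different: they draw seeds at random and report medians. We ask the question that corresponds to those experiments. *How localized is the median column, and does the degree distribution determine the answer?*

### 1.1 Previous work

The analysis in [6] assumes that the $k$th largest degree is at most $\max\{dk^{-p},\delta\}$. For $p<1$ it bounds the work of a Gauss-Southwell method, `gexpm`, by $d^{1+1/p}\varepsilon^{-3\delta/2}$ up to logarithmic factors. Gleich, Kloster, and Nassar [7] prove a related sparsity bound for seeded PageRank, proportional to $d^{1/p}$. These results cover every seed. However, if the fraction of nodes of degree $j$ is proportional to $j^{-a}$, then $p=1/(a-1)$ and $d^{1/p}$ is of order $n$. As [7] points out, such bounds are then trivial.

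Size-independent bounds are known in weaker norms, including the degree-weighted maximum norm [1, 9] and the $p$-norms with $p>1$ [13]. For the 1-norm, Yang et al. [13] show that general directed graphs require $\Omega(n)$ queries. Some analyses of PageRank take a decay law for the sorted entries as a hypothesis [10, 12]. We instead derive the decay of the exponential's entries from the degrees.

The closest qualitative result comes from graph limits. Benjamini, Lyons, and Schramm [2, Theorem 3.1] show that undirected graphs with uniformly integrable degrees are tight for local convergence. It follows that most seeds have *some* size-independent bound on $z_c(\varepsilon)$. Our Theorem 5 borrows their use of the stationary measure. Local limits have also been used to study global PageRank [5]. To our knowledge, the growth of $z_c(\varepsilon)$ for typical seeds has not been determined in any of the settings below.

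### 1.2 Our contributions

Throughout, $L=\log(1/\varepsilon)$ and logarithms are natural. Table 1 summarizes the results. In each row, the upper bound is on the work of one deterministic algorithm. The matching lower bound is on $z_c(\varepsilon)$, so it applies to every algorithm that lists its output.

| Graphs | Non-zeros and work for a typical seed | Theorems |
|---|---|---|
| Configuration model, $2<a<3$, degrees $\ge3$ | $\varepsilon^{-\frac{3-a}{a-2}}\exp\left\{(1+o(1))\frac{4-a}{a-2}\left(\frac{\kappa L}{a-2}\right)^{\frac1{4-a}}\right\}$ | 9 |
| Worst undirected graph, $a>2$ | $\exp\left\{(1+o(1))\frac{L^2}{4(a-2)\log L}\right\}$ | 5, 6 |
| Worst directed graph, $a>2$ for in- and out-degrees | $\exp\exp\left\{(1+o(1))\log\left(\frac{a-1}{a-2}\right)\frac{L}{\log L}\right\}$ | 7 |

*Table 1. Growth rates when first $n\to\infty$ and then $\varepsilon\to0$. Section 2.2 gives the degree assumptions and defines the constant $\kappa$.*

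The first two rows are attained by graphs with identical degree sequences. Thus a power law with $a>2$ forces most columns to localize, but the wiring decides whether the cost is polynomial in $1/\varepsilon$.

We prove two further results for the configuration model with degrees at least three. Theorem 8 gives a bound for every $n$ and $\varepsilon$, in which the exponent of $1/\varepsilon$ is arbitrarily small when $a\ge3$. Theorem 12 shows that, in the setting of the first row, `gexpm` needs work at least $\varepsilon^{-(3-a)/(a-2)^2+o(1)}$. For $a=2.5$ this is about $\varepsilon^{-2}$, while the optimum is about $\varepsilon^{-1}$.

Section 2 fixes the setting and Section 3 presents the algorithm. Section 4 treats arbitrary wirings and Section 5 treats random ones.

## 2 Background

We allow loops and parallel edges. The entry $G_{uv}$ counts the edges from $v$ to $u$, and the graph is undirected if $G$ is symmetric. We always take $0<\varepsilon<1$.

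### 2.1 Sparse Approximation

For a vector $y\ge0$, let
$$\sigma_z(y)=\min_{|S|\le z}\sum_{v\notin S}y_v .$$
Then $z_c(\varepsilon)$ is the least $z$ with $\sigma_z(x)\le\varepsilon$. As a minimum of nonnegative linear functions, $\sigma_z$ is monotone, positively homogeneous, and superadditive. Our lower bounds use these properties and the following observation:
$$\text{if } y \text{ has at least } M \text{ entries of size at least }\theta,\text{ then }\ \sigma_{M/2}(y)\ge M\theta/2. \tag{1}$$

### 2.2 Power-Law Degree Distributions

Fix $a>2$ and write $\beta=a-2$. A graph is **$(a,C)$-bounded** if
$$\#\{v:d_v\ge t\}\le Cn\,t^{1-a}\qquad\text{for all real }t\ge1 .$$
For a directed graph we require the same inequality for the in-degrees. The restriction $a>2$ is needed: the star satisfies this inequality with $a=2$, and each of its columns needs $\Omega(n)$ non-zeros when $\varepsilon<1/4$.

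**Lemma 1.** *Let $B=C(1+1/\beta)$. In an $(a,C)$-bounded graph:*

1. *$\sum_{v:\,d_v\ge t}d_v\le Bn\,t^{-\beta}$ for $t\ge1$, and likewise for in-degrees;*
2. *any set of at most $\mu n$ nodes has total in-degree at most $(B+1)\,n\,\mu^{\beta/(1+\beta)}$.*

*Proof.* The first sum equals $t\,\#\{d_v\ge t\}+\int_t^\infty\#\{d_v\ge u\}\,du$, which gives part 1. The total in part 2 is at most $\mu nt+Bnt^{-\beta}$ for any $t\ge1$. If $\mu\le1$, take $t=\mu^{-1/(1+\beta)}$. If $\mu>1$, use the total $Bn$ from part 1. ∎

Some results need the power law to be attained. An **exact power-law family** consists of one $(a,C)$-bounded degree sequence for each $n$, with even sum and all degrees at least 3. We require its empirical distribution to converge to that of a random variable $\mathcal D$ with
$$\Pr(\mathcal D=j)\sim c_0\,j^{-a},\qquad c_0>0.$$
We set $\kappa=c_0/\mathbb E\mathcal D$. The size-biased degree $\mathcal D^*$ has law
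$$\Pr(\mathcal D^*=j)=j\Pr(\mathcal D=j)/\mathbb E\mathcal D\sim\kappa j^{1-a}.$$
By uniform integrability, all empirical moments of order less than $a-1$ converge.

For a sequence of random graphs, choose the seed uniformly and independently. A statement containing a term $o(1)$ holds **for a typical seed** if, for each fixed $\xi>0$,
$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \Pr\big(\text{the statement fails with }|o(1)|\le\xi\big)=0 .$$

### 2.3 Walks and Paths

A walk $\omega$ is a sequence of $k$ edges visiting nodes $c=v_0,\dots,v_k$. It is a *path* if these nodes are distinct. Its weight is
$$y(\omega)=\frac1{k!\,d_{v_0}\cdots d_{v_{k-1}}}.$$
By the Taylor series, $x_v$ is the total weight of the walks ending at $v$, and $\|x\|_1=e$. Paths account for a constant fraction of each entry.

**Lemma 2.** *In any graph, $x_v\le e\sum_\omega y(\omega)$, where the sum is over paths from $c$ to $v$.*

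*Proof.* Erasing the loops of an $m$-step walk to $v$ leaves a path whose edges form a subsequence of the walk's steps. Fix a path $\omega$ of length $k$ and $k$ of the $m$ times. The random walk traverses the edges of $\omega$ in order at those times with probability at most $k!\,y(\omega)$. Take a union bound over paths and times, divide by $m!$, and use $\sum_m\binom mk k!/m!=e$. ∎

## 3 Algorithm

We evaluate the Taylor series term by term and skip entries that are small relative to their degree. This threshold rule is not new. It is used by the push method [1] and, for the exponential, by `hk-relax` [9]. The version below is arranged to certify its 1-norm error.

One **run** with threshold $\theta=2^{-m}$ proceeds as follows.

1. Set $u_0=e_c$.
2. For $j=0,1,\dots$, call $v$ *active* at level $j$ if $u_j(v)\ge(j+1)d_v\theta$, and set
$$u_{j+1}=\frac1{j+1}\sum_{v\text{ active}}u_j(v)\,Pe_v .$$
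3. When no node is active, return $\hat x=\sum_ju_j$.

By induction, $0\le u_j\le P^je_c/j!$. Hence $\hat x\le x$, and the error is exactly $e-\|\hat x\|_1$. The algorithm performs runs with $m=0,1,2,\dots$ until this number is at most $\varepsilon$. It is therefore correct on every graph, and it does not need to know $a$ or $C$.

The cost of a run is one plus the number of edges it scans. This bounds the arithmetic operations, dictionary operations, and degree look-ups up to a constant factor. Let $\mathrm{work}_c(\varepsilon)$ be the total cost of all runs. Each non-zero other than the seed is created by scanning an edge, so
$$z_c(\varepsilon)\le\mathrm{work}_c(\varepsilon).$$

We give two analyses of the algorithm. The first is used for arbitrary wirings and the second for random ones.

**Lemma 3.** *Let $X_0=c,X_1,\dots$ be the random walk. The runs with thresholds at least $\theta$ cost at most $2e/\theta$ in total. The run with threshold $\theta$ has error at most*
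$$\sum_{k\ge1}\frac1{k!}\Pr\big(k!\,d_{X_0}\cdots d_{X_{k-1}}>1/\theta\big). \tag{2}$$

*Proof.* The degrees of the active nodes at level $j$ sum to at most $1/((j+1)!\,\theta)$. So a run costs at most $e/\theta$, and these costs form a geometric series.

We claim that $u_k(v)$ is at least the total weight of those $k$-step walks to $v$ that have weight at least $\theta$. This holds for $k=0$. Suppose a $(k+1)$-step walk has weight at least $\theta$ and its $k$-step prefix ends at $v$. The prefix has weight at least $(k+1)d_v\theta$. By induction, that weight is included in $u_k(v)$, so $v$ is active and passes it on. This proves the claim. Expression (2) is the total weight of the remaining walks. ∎

For $0<q<1$, define
$$\Phi_q=\sum_vd_v^{1-q}x_v^q\ \ge1 .$$
The next lemma adapts the classical link between $q$-summability and sparse approximation [4].

**Lemma 4.** *Let $0<q\le q_0<1$ and suppose $\Phi_q\le F$. There is a constant $A$, depending only on $q_0$, such that*
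$$\mathrm{work}_c(\varepsilon)\le A\,F^{1/(1-q)}\,\varepsilon^{-q/(1-q)}\log^A(3F/\varepsilon).$$

*Proof.* Consider the run with $\theta=2^{-m}$. A non-zero $u_j$ has an entry at least $\theta$, so $j!\le2^m$. There are thus at most $m+2$ non-zero levels. An active node has $x_v\ge d_v\theta$, and hence $d_v\le\theta^{-q}d_v^{1-q}x_v^q$. The run therefore costs at most $(m+3)2^{mq}F$.

Let $r_j$ be the inactive part of $u_j$. From $\|u_{j+1}\|_1=(\|u_j\|_1-\|r_j\|_1)/(j+1)$ we obtain
$$e-\|\hat x\|_1=\sum_j\|r_j\|_1\sum_{k>j}\frac{j!}{k!}\le2\sum_j\frac{\|r_j\|_1}{j+1}.$$
Each inactive entry satisfies
$$\frac{r_j(v)}{j+1}\le\min\{x_v,d_v\theta\}\le x_v^q(d_v\theta)^{1-q}.$$
So the error is at most $2(m+2)2^{-m(1-q)}F$.

Let $m$ be the first integer for which this bound is at most $\varepsilon$. Then $m\ge1$, and minimality gives $2^{(m-1)(1-q)}<2(m+1)F/\varepsilon$. It follows that $m=O(\log(3F/\varepsilon))$ and
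$$2^{mq}\le2\big(2(m+1)F/\varepsilon\big)^{q/(1-q)}.$$
Substituting into the total cost, which is at most $(m+1)(m+3)2^{mq}F$, completes the proof. ∎

## 4 Networks with a Power-Law Degree Distribution

### 4.1 Undirected Networks

**Theorem 5.** *Fix $a>2$ and $C$. Let $\varepsilon,\eta\in(0,1)$ and $\ell=\log(1/(\varepsilon\eta))$. In every undirected $(a,C)$-bounded graph, all but at most $\eta n$ seeds satisfy*
$$\log\mathrm{work}_c(\varepsilon)\le(1+o(1))\frac{\ell^2}{4(a-2)\log\ell}.$$
*The term $o(1)$ tends to zero as $\ell\to\infty$ and depends only on $\ell$, $a$, and $C$.*

*Proof.* Choose the seed uniformly. Let $\mathbf d$ be the degree vector and $\mathbf 1$ the all-ones vector. Since $\mathbf 1\le\mathbf d$ and $P\mathbf d=\mathbf d$, the law of $X_i$ is entrywise at most $\mathbf d/n$. Lemma 1 then gives
$$\Pr(d_{X_i}>t)\le Bt^{-\beta}\qquad(i\ge0,\ t\ge1). \tag{3}$$

Let $N$ be the least integer with $\sum_{k>N}1/k!\le e^{-\ell}/2$. Then $N=(1+o(1))\ell/\log\ell$ and $\log N!=O(\ell)$. For $1\le k\le N$, set
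$$\Delta_k=\max\Big\{1,\ \big(2BN^2e^{\ell}/k!\big)^{1/\beta}\Big\}.$$
Let $\theta$ be the largest power of $1/2$ with $1/\theta\ge\max_{k\le N}k!\,\Delta_k^k$.

For $k\le N$, the event in the $k$th term of (2) forces $d_{X_i}>\Delta_k$ for some $i<k$. By (3), the average of that term over seeds is at most
$$kB\Delta_k^{-\beta}/k!\le e^{-\ell}/(2N).$$
Adding the terms with $k>N$, the average error is at most $e^{-\ell}=\varepsilon\eta$. By Markov's inequality, the error exceeds $\varepsilon$ for at most $\eta n$ seeds. All other seeds have work at most $2e/\theta$.

It remains to estimate $\theta$. With $\ell'=\ell+\log(2BN^2)=(1+o(1))\ell$, we have
$$\log(1/\theta)\le O(\ell)+\frac1\beta\max_{k\ge0}\,k(\ell'-\log k!).$$
Values $k\le\ell/\log^2\ell$ contribute $O(\ell^2/\log^2\ell)$. For larger $k$ we have $\log k!\ge(1-o(1))k\log\ell$ uniformly. The resulting quadratic in $k$ has maximum $(1+o(1))\ell^2/(4\log\ell)$. ∎

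### 4.2 A Matching Lower Bound

The proof above allows a walk to meet a very large degree at every step. We now show that any exact power-law family can be wired so that this happens.

**Theorem 6.** *For every exact power-law family with $a>2$, there are random undirected multigraphs with exactly those degrees in which a typical seed satisfies*
$$\log z_c(\varepsilon)=(1+o(1))\frac{L^2}{4(a-2)\log L}.$$

The construction is a short ladder of degree classes, each of which is tiled by hypercubes. A walk climbs the ladder with probability about $\sqrt\varepsilon$. It then spreads through a hypercube until the Taylor coefficient has fallen to about $\sqrt\varepsilon$.

*Proof.* The upper bound follows from Theorem 5. We prove the lower bound.

**The graph.** Set
$$h_i=2^{i^2},\qquad b_i=2^{\lceil(1+\beta)i^2\rceil},\qquad f_i=h_{i+1}b_i/b_{i+1}.$$
Then
$$\tfrac12h_i^{-\beta}\le \frac{h_i}{b_i}\le h_i^{-\beta},\qquad \frac{f_i}{h_i}=\frac{h_{i+1}/b_{i+1}}{h_i/b_i}. \tag{4}$$
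Thus $f_i$ is a power of two, and $f_i/h_i$ is within a factor 2 of $2^{-\beta(2i+1)}$. We can therefore fix $i_0\ge1$ and $\rho>0$ such that, for all $i\ge i_0$,
$$1\le f_i\le h_i,\qquad\Pr(4h_i\le\mathcal D<8h_i)\ge2\rho/b_i .$$

For fixed $R$ and large $n$, choose an integer $m\in[\rho n/2,\rho n]$ divisible by a sufficiently large power of two. For $i_0\le i\le R$, choose a set $V_i$ of $m/b_i$ nodes with degrees in $[4h_i,8h_i)$. These sets are disjoint. The choices remain possible if $R=R(n)$ tends to infinity slowly enough. Insert edges in three stages.

1. Partition each $V_i$ into hypercubes of dimension $h_i$.
2. For $i<R$, cover $V_i$ and $V_{i+1}$ by disjoint complete bipartite graphs, each with $h_{i+1}$ nodes from $V_i$ and $f_i$ nodes from $V_{i+1}$. This is possible because $|V_i|/h_{i+1}=|V_{i+1}|/f_i$.
3. Pair all remaining half-edges, which we call *free*, uniformly at random.

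The first two stages use at most $3h_i$ half-edges at a node of $V_i$. So every node of the graph has at least two free half-edges.

**Reaching the ladder.** Fix integers $T$ and $\Delta$. Starting at the seed, reveal the partner of a free half-edge. Continue from another free half-edge of the node reached, for up to $T$ steps.

There are between $2n$ and $Bn$ free half-edges. Suppose the nodes seen so far are distinct and have degree at most $\Delta$. Then the next node

- lies in $V_{i_0}$ with probability at least $\rho'-o(1)$, where $\rho'=\rho/(Bb_{i_0})$;
- has degree above $\Delta$ with probability at most $B\Delta^{-\beta}$;
- repeats an earlier node with probability $o(1)$.

Here $o(1)$ refers to $n\to\infty$. Hence, with probability at least
$$1-(1-\rho')^T-(T+1)B\Delta^{-\beta}-o(1),$$
the seed has a path to $V_{i_0}$ of length at most $T$ through nodes of degree at most $\Delta$. Choosing $T$ and then $\Delta$ makes this probability as close to 1 as we like. Neither choice depends on $\varepsilon$. Assume such a path exists. The random walk follows it with probability at least $\Delta^{-T}$.

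**Climbing.** From $V_i$, the walk moves to $V_{i+1}$ with probability at least $f_i/(8h_i)$. By (4), these bounds telescope. The walk goes from $V_{i_0}$ to $V_r$ in $r-i_0$ steps with probability at least $8^{-r}h_r^{-\beta}$.

**Spreading.** Let $u\in V_r$, $k\le h_r/2$, and $M=\binom{h_r}k$. Each of the $M$ nodes at hypercube distance $k$ from $u$ is reached by $k!$ paths in the hypercube. So it has mass at least $k!/(8h_r)^k$ in $P^ke_u$. Since $Mk!\ge(h_r/2)^k$, observation (1) gives
$$\sigma_{M/2}(P^ke_u)\ge16^{-k}/2 .$$

Now keep only the Taylor term whose index is the total length of these three stages. Monotonicity and superadditivity give
$$\sigma_{M/2}(x)\ \ge\ \frac{\Delta^{-T}\,8^{-r}\,h_r^{-\beta}\,16^{-k}}{2\,(T+r+k)!}. \tag{5}$$

Fix $\xi\in(0,1/2)$ and take
$$r=\Big\lfloor\sqrt{L/(2\beta\log2)}\Big\rfloor,\qquad k=\big\lfloor(\tfrac12-\xi)L/\log L\big\rfloor .$$
For small $\varepsilon$ and then large $n$, we have $i_0\le r\le R$ and $k\le h_r/2$. Moreover,
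$$\beta\log h_r=L/2-O(\sqrt L),\qquad\log(T+r+k)!=(\tfrac12-\xi+o(1))L .$$
The right side of (5) is therefore $\varepsilon^{1-\xi+o(1)}$, which exceeds $\varepsilon$. So $z_c(\varepsilon)>M/2$, where
$$\log M\ge k\log(h_r/k)=(1-2\xi+o(1))\frac{L^2}{4\beta\log L}.$$
Since $\xi$ is arbitrary, the theorem follows. ∎

The argument uses only upper bounds on degrees and never counts parallel edges twice. The lower bound therefore also holds after parallel edges are merged.

### 4.3 Directed Networks

Inequality (3) fails in directed graphs, where mass can concentrate on high-degree nodes. Most columns still localize, but at a much slower rate.

**Theorem 7.** *Fix $a>2$ and let $\lambda=(a-1)/(a-2)$. In both parts, $o(1)$ refers to $\varepsilon\to0$ and does not depend on $n$.*

1. *Fix $C$ and $\eta\in(0,1)$. In every $(a,C)$-bounded directed graph, all but at most $\eta n$ seeds satisfy*
$$\mathrm{work}_c(\varepsilon)\le\exp\exp\{(\log\lambda+o(1))L/\log L\}.$$
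2. *For each sufficiently small $\varepsilon$, there are arbitrarily large $(a,2^{a-1})$-bounded directed graphs in which every seed satisfies*
$$z_c(\varepsilon)\ge\exp\exp\{(\log\lambda-o(1))L/\log L\}.$$

*Proof.* For part 1, let $N$ be the least integer with $\sum_{k>N}1/k!\le\varepsilon$, so that $N=(1+o(1))L/\log L$. Set
$$\mu=\Big(\frac{\eta}{N(B+1)^{1+\beta}}\Big)^{\lambda^N},\qquad\Delta=C/\mu .$$
Let $S_k$ be the set of nodes with a $k$-step walk to a node of out-degree above $\Delta$. Then $|S_0|\le\mu n$, and $|S_{k+1}|$ is at most the total in-degree of $S_k$. Lemma 1 and induction give
$$|S_k|\le(B+1)^{1+\beta}\mu^{\lambda^{-k}}n .$$
Thus $S_0\cup\dots\cup S_{N-1}$ has at most $\eta n$ nodes. From any other seed, every walk of length at most $N$ has weight at least $1/(N!\,\Delta^N)$. Lemma 3 bounds the work by $4eN!\,\Delta^N$. The double logarithm of this bound is $N\log\lambda+O(\log N)$.

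For part 2, let $k$ be the largest integer with $2(k+1)!<1/\varepsilon$, so that $k=(1+o(1))L/\log L$. Define
$$s_0=0,\qquad t_i=1+\lfloor s_{i-1}/\beta\rfloor,\qquad s_i=s_{i-1}+t_i .$$
Take layers $U_0,\dots,U_k$ with $|U_i|=n_02^{-s_i}$, where $n_0$ is any positive multiple of $2^{s_k}$. Give each node of $U_{i-1}$ one out-edge into $U_i$, so that each node of $U_i$ receives $2^{t_i}$ edges. Give each node of $U_k$ exactly $2^{t_k}$ out-edges into $U_0$, using each endpoint at most once.

We check the power-law bound. The definition of $t_i$ gives $s_i\ge(1+\beta)t_i-\beta$. For $t>1$, let $i$ be the first index with $2^{t_i}\ge t$, if one exists. The number of nodes with in-degree at least $t$ is at most
$$2n_02^{-s_i}\le2^{1+\beta}n\,t^{-(1+\beta)} .$$
Out-degrees exceed 1 only in $U_k$, where they equal the in-degrees. So the graph is $(a,2^{a-1})$-bounded.

From any seed, the walk is uniform on $2^{t_k}$ nodes at some time no later than $k+1$. By (1) and the choice of $k$, we have $z_c(\varepsilon)>2^{t_k-1}$. Finally, $s_1=1$ and $s_i\ge\lambda s_{i-1}$, so $t_k\ge\lambda^{k-2}/\beta$. ∎

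## 5 Randomly Wired Networks

The *configuration model* pairs all half-edges of a degree sequence uniformly at random. We state the two main results for this model, then give the lemmas used to prove them.

**Theorem 8.** *Fix $a>2$, $C$, $\eta\in(0,1)$, and $\gamma>\max\{0,(3-a)/(a-2)\}$. There is a constant $A$ with the following property. Take the configuration model on any $(a,C)$-bounded degree sequence with minimum degree at least 3, and fix any seed $c$. With probability at least $1-\eta$,*
$$\mathrm{work}_c(\varepsilon)\le A\,d_c\,\varepsilon^{-\gamma}\log^A(3d_c/\varepsilon)\qquad\text{for all }\varepsilon\in(0,1).$$

**Theorem 9.** *Take the configuration model on an exact power-law family with $2<a<3$. For a typical seed, both $\log z_c(\varepsilon)$ and $\log\mathrm{work}_c(\varepsilon)$ equal*
$$\frac{3-a}{a-2}\,L+(1+o(1))\,\frac{4-a}{a-2}\Big(\frac{\kappa L}{a-2}\Big)^{1/(4-a)} .$$

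### 5.1 Bounding the Entries from Above

**Lemma 10.** *Take the configuration model with minimum degree at least 3. Let $m_n=\sum_vd_v$ and $\mu_n(q)=\sum_vd_v^{2-q}/m_n$. For every seed $c$ and $0<q<1$,*
$$\mathbb E\,\Phi_q\le e\,d_c^{1-q}\sum_{k=0}^{n-1}\frac{\mu_n(q)^k}{k!^{\,q}}\prod_{i=1}^k\frac{m_n}{m_n-2i+1},$$
*and each factor in the product is at most 3.*

*Proof.* Lemma 2 and the subadditivity of $t\mapsto t^q$ give
$$\Phi_q\le e\sum_\omega d_{v_k}^{1-q}\,y(\omega)^q,$$
where $\omega$ ranges over paths $c=v_0,\dots,v_k$. For $k\ge1$, counting choices of half-edges shows that the expected number of paths through a given sequence of distinct nodes is at most
$$\frac{d_{v_0}\,d_{v_1}^2\cdots d_{v_{k-1}}^2\,d_{v_k}}{\prod_{i=1}^k(m_n-2i+1)} .$$
After multiplying by $d_{v_k}^{1-q}y(\omega)^q$, the seed contributes $d_c^{1-q}$ and each other node $v$ contributes $d_v^{2-q}$. Summing over $v_1,\dots,v_k$ gives the bound. The last claim follows from $m_n\ge3n$ and $i<n$. ∎

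**Proof of Theorem 8.** Put $q=\gamma/(1+\gamma)$. Then $2-q<a-1$, so $\mu_n(q)$ is bounded in terms of $a$, $C$, and $q$. Lemma 10 gives $\mathbb E\Phi_q=O(d_c^{1-q})$. By Markov's inequality, $\Phi_q=O(d_c^{1-q}/\eta)$ with probability at least $1-\eta$. On this event, Lemma 4 applies to every $\varepsilon$. ∎

### 5.2 Counting the Large Entries

For the rest of the paper, assume $2<a<3$ and write
$$s=3-a=1-\beta,\qquad g(\Lambda)=(\kappa\Lambda)^{1/(1+s)} .$$

Let $\mathcal T$ be the random tree whose root has $\mathcal D$ children and whose other nodes independently have $\mathcal D^*-1$ children. We use the standard local limit theorem [8, Theorem 4.1]:

> If the empirical degree distribution and its mean converge to those of $\mathcal D$, then for each fixed radius, the ball around a uniform node of the configuration model converges in distribution to the ball around the root of $\mathcal T$.

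For $v\in\mathcal T$, let $y_v$ be the weight of the path from the root to $v$.

**Lemma 11.** *Fix $\xi>0$. With probability tending to 1 as $\Lambda\to\infty$, the tree $\mathcal T$ has at least*
$$\exp\{s\Lambda+(1+s-\xi)\,g(\Lambda)\}$$
*nodes $v$ of depth at most $2g(\Lambda)$ with $y_v\ge e^{-\Lambda}$.*

The proof is in the Appendix.

**Proof of Theorem 9.** Let $g_0=g(L/\beta)$. The claimed value is $sL/\beta+(1+s+o(1))g_0/\beta$. It suffices to bound the work from above and $z_c(\varepsilon)$ from below.

*Upper bound.* Put $\tau=\beta g_0/L$ and $q=s+\tau$. Then $\tau\to0$ and $\kappa/\tau=g_0^s$. As $n\to\infty$, the number $\mu_n(q)$ converges to $\mu=\mathbb E(\mathcal D^*)^{1-q}$. The $j$th term of this expectation is asymptotic to $\kappa j^{-1-\tau}$, uniformly in $\tau$. Hence $\mu=(1+o(1))\kappa/\tau$ as $\varepsilon\to0$. Since $\tau\log g_0\to0$, the number $t=\mu^{1/q}$ equals $(1+o(1))g_0$.

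Average Lemma 10 over the seed. Dominated convergence gives
$$\limsup_{n\to\infty}\mathbb E\,\Phi_q\le eB\sum_{k\ge0}\Big(\frac{t^k}{k!}\Big)^q\le eB\Big((2et+1)e^{qt}+\frac1{1-2^{-q}}\Big).$$
Here we used $t^k/k!\le e^t$ for all $k$, and $t^k/k!\le2^{-k}$ for $k\ge2et$. By Markov's inequality, a typical seed has $\log\Phi_q\le(s+o(1))g_0$. Also,
$$\frac q{1-q}L=\Big(\frac s\beta+\frac\tau{\beta^2}+O(\tau^2)\Big)L=\frac{sL}\beta+(1+o(1))\frac{g_0}\beta .$$
Lemma 4 now gives $\log\mathrm{work}_c(\varepsilon)\le sL/\beta+(1+s+o(1))g_0/\beta$.

*Lower bound.* Fix a small $\xi>0$ and set
$$\Lambda=\frac{L+(1+s-2\xi)g_0}{\beta},$$
so that $g(\Lambda)=(1+o(1))g_0$. The event in Lemma 11 depends on a ball whose radius does not depend on $n$. Each entry of $x$ is at least the weight of any path to it. By the local limit theorem, the column of a typical seed therefore has at least
$$M=\exp\{s\Lambda+(1+s-\xi)g(\Lambda)\}$$
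entries of size at least $e^{-\Lambda}$.

Now $Me^{-\Lambda}=\varepsilon\,e^{(\xi+o(1))g_0}>2\varepsilon$, so (1) gives $z_c(\varepsilon)>M/2$. Using $s+\beta=1$, we obtain for small $\varepsilon$
$$\log z_c(\varepsilon)\ge\frac{sL}\beta+(1+s-2\xi)\frac{g_0}\beta .$$
Since $\xi$ is arbitrary, this completes the proof. ∎

### 5.3 Comparison with Gauss-Southwell

The method `gexpm` [6, Section 3.3] keeps residual blocks $0,\dots,N$, starting from $e_c$ in block 0. Each step removes the largest residual entry, say a value $\rho$ at node $v$ in block $j$, and adds it to the solution at $v$. If $j<N$, the step also adds $\rho Pe_v/(j+1)$ to block $j+1$, at cost $d_v$. The selection rule ignores this cost, which makes the method polynomially slower than the optimum.

**Theorem 12.** *In the setting of Theorem 9, for a typical seed, any run of `gexpm` that reaches 1-norm error $\varepsilon$ scans at least $\varepsilon^{-(3-a)/(a-2)^2+o(1)}$ edges.*

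*Proof.* The total value relaxed at node $v$ in block $j$ never exceeds $(P^je_c)_v/j!$. Reaching error $\varepsilon$ thus requires $1/(N+1)!\le\varepsilon$, so $N\ge(1-o(1))L/\log L$.

Fix $q\in(s,1)$. By Theorem 9 and Lemma 10, a typical seed has $z_c(\varepsilon)\ge\varepsilon^{-s/\beta}$ and $\Phi_q\le L$. Let $\rho_*$ be the smallest value relaxed in the run. The output is supported on nodes with $x_v\ge\rho_*$, and there are at most $\Phi_q\rho_*^{-q}$ of these. Therefore
$$\rho_*<\theta:=2\big(L\varepsilon^{s/\beta}\big)^{1/q}.$$
When $\rho_*$ is selected, every residual entry is below $\theta$.

Let $g=g(\log(1/\theta))$, and note that $2g<N$ for small $\varepsilon$. By the local limit theorem, we may take the ball of radius $\lceil2g\rceil+1$ to be that of $\mathcal T$. Let $U$ be the set of nodes of depth at most $2g$ with $y_v\ge\theta$. This set contains the ancestors of each of its members.

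A node at depth $j$ receives residual in block $j$ only from its parent. By induction on depth, each $v\in U$ receives the value $y_v\ge\theta$ in one piece, and so is relaxed before $\rho_*$ is selected. That relaxation costs $d_v$.

By Lemma 11, $|U|\ge\theta^{-s}+1$ with probability tending to 1. Explore $U$ breadth-first. Membership in $U$ depends only on the degrees of strict ancestors. The non-root degrees revealed are therefore the initial terms of an independent sequence of copies of $\mathcal D^*$.

Since $\Pr(\mathcal D^*>t)$ is of order $t^{-\beta}$, one of the first $\lceil\theta^{-s}\rceil$ terms exceeds $\theta^{-s/\beta}/L$ with probability tending to 1. The run then scans at least $\varepsilon^{-s^2/(q\beta^2)+o(1)}$ edges. Letting $q$ decrease to $s$ proves the theorem. ∎

## 6 Conclusions & Future Work

A power-law degree bound with exponent above 2, imposed on both in- and out-degrees, makes most columns of $\exp\{P\}$ computable in the 1-norm with work independent of the graph size. The dependence on accuracy is at most polynomial for random wirings with minimum degree three. It is quasi-polynomial for the worst undirected wirings, and doubly exponential in $L/\log L$ for the worst directed ones. One thresholded Taylor method attains all the rates in Table 1.

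**Finite graphs.** The sharp rates are asymptotic, and we have not tested them numerically. In particular, Theorem 9 lets $n\to\infty$ before $\varepsilon\to0$. Theorem 8 supplies an upper bound when $\varepsilon$ is a small power of $1/n$, but we do not prove a matching lower bound in that range.

**Other models.** Theorems 6 and 9 show that the degree sequence does not determine the rate. It would be useful to find the rates for preferential attachment graphs and for the forest-fire graphs used in the experiments of [6].

## References

1. R. Andersen, F. Chung, and K. Lang. Local graph partitioning using PageRank vectors. *FOCS*, 2006.
2. I. Benjamini, R. Lyons, and O. Schramm. Unimodular random trees. *Ergodic Theory and Dynamical Systems*, 2015. arXiv:1207.1752.
3. J. D. Biggins. Martingale convergence in the branching random walk. *Journal of Applied Probability*, 1977.
4. R. A. DeVore. Nonlinear approximation. *Acta Numerica*, 1998.
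5. A. Garavaglia, R. van der Hofstad, and N. Litvak. Local weak convergence for PageRank. *Annals of Applied Probability*, 2020.
6. D. F. Gleich and K. Kloster. Sublinear column-wise actions of the matrix exponential on social networks. *Internet Mathematics* 11, 352–384, 2015. arXiv:1310.3423.
7. D. F. Gleich, K. Kloster, and H. Nassar. Localization in seeded PageRank. arXiv:1509.00016.
8. R. van der Hofstad. *Random Graphs and Complex Networks*, Volume 2. Cambridge University Press, 2024.
9. K. Kloster and D. F. Gleich. Heat kernel based community detection. *KDD*, 2014. arXiv:1403.3148.
10. P. Lofgren and A. Goel. Personalized PageRank to a target node. arXiv:1304.4658.
11. Z. Shi. *Branching Random Walks*. Lecture Notes in Mathematics 2151, Springer, 2015.
12. Z. Wei, J.-R. Wen, and M. Yang. Approximating single-source personalized PageRank with absolute error guarantees. arXiv:2401.01019.
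13. Y. Yang, M. Liao, Y. Pan, G. Wang, and R.-H. Li. Observation norms govern the local computability of graph diffusion. arXiv:2612.08543.

## A Appendix – Proof of Lemma 11

We use two standard tools for branching random walks, the additive martingale [3] and the many-to-one identity [11], with parameters that vary with $\Lambda$. We first show that a single subtree has enough large weights with a small probability. We then find enough independent subtrees for one of them to succeed.

Assume $\xi<1/2$. All limits are as $\Lambda\to\infty$. Set
$$g=g(\Lambda),\quad\tau=g/\Lambda=\kappa g^{-s},\quad q=s+\tau,\quad J=\exp\{\tau^{-1}\log g\},\quad j_0=\lceil\log_2(Jg^3)\rceil .$$
Because $0<s<1$,
$$\log J=o(g),\qquad j_0\log g=o(g),\qquad g\log g=o(\Lambda),\qquad\tau\log g\to0. \tag{6}$$

**A tilted walk.** Define
$$m=\mathbb E\big[(\mathcal D^*-1)(\mathcal D^*)^{-q};\ \mathcal D^*\le J\big].$$
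Let $Y$ take the value $\log i$ with probability $(i-1)i^{-q}\Pr(\mathcal D^*=i)/m$, for $i\le J$. The numerator is asymptotic to $\kappa i^{-1-\tau}$ as $i\to\infty$, uniformly in $\tau$. Since $\tau\to0$ and $\tau\log J\to\infty$, comparison with an integral gives, for $r=0,1,2$,
$$m\,\mathbb EY^r=(1+o(1))\,\kappa\int_0^{\log J}u^re^{-\tau u}\,du=(1+o(1))\frac{\kappa\,r!}{\tau^{r+1}} .$$
Hence
$$m=(1+o(1))g^s,\qquad\mathbb EY=(1+o(1))\Lambda/g,\qquad\mathbb EY^2=O(\Lambda^2/g^2). \tag{7}$$
We may assume $m\ge2$. Let $S_j$ be the sum of the first $j$ of a sequence of independent copies of $Y$.

**One subtree.** Fix a non-root node $o$. For a node $v$ lying $j$ levels below $o$, let $w_v$ be the product of the reciprocal degrees of the $j$ nodes from $o$ to the parent of $v$. Call $v$ *admissible* if all these degrees are at most $J$.

Induction on $j$ gives, for any bounded function $\phi$,
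$$\mathbb E\sum_{v}m^{-j}w_v^q\,\phi(-\log w_v)=\mathbb E\,\phi(S_j), \tag{8}$$
where the sum is over admissible nodes $j$ levels below $o$. Let $Z_j$ be this sum with $\phi=1$.

We can write $Z_{j+1}=\sum_vm^{-j}w_v^q\zeta_v$ over the same nodes, where
$$\zeta_v=(d_v-1)d_v^{-q}\,\mathbf 1\{d_v\le J\}/m .$$
Given the earlier levels, the $\zeta_v$ are independent, have mean 1, and lie in $[0,J]$. Thus $Z_j$ is a martingale. Using $w_v\le1$,
$$\mathbb E(Z_{j+1}-Z_j)^2\le J\,m^{-2j}\,\mathbb E\sum_vw_v^{2q}\le Jm^{-j}.$$
Summing the increments gives $\mathbb EZ_j^2\le3J$ for every $j$.

Let $I$ be the set of integers in $[(1-\xi)g,(1+\xi)g]$, and put
$$c_j=\log(j_0+j)!+j_0\log g,\qquad H=\log(2gJ).$$
Call an admissible node $v$ at relative depth $j$ *counted* if $j\in I$ and
$$\Lambda-H<-\log w_v+c_j\le\Lambda .$$
Let $Z$ be the sum of $m^{-j}w_v^q$ over all counted nodes.

By (6), $c_j=o(\Lambda)$ on $I$. By (7) and Chebyshev's inequality, with probability tending to 1 the sequence $S_j+c_j$ is at most $\Lambda$ at the first index of $I$ and exceeds $\Lambda$ at the last. Its increments on $I$ are at most $H$, so it then visits $(\Lambda-H,\Lambda]$. Identity (8) therefore gives $\mathbb EZ\ge1/2$ for large $\Lambda$.

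Also $Z\le\sum_{j\in I}Z_j$ and $|I|\le2g$, so $\mathbb EZ^2\le12g^2J$. The Paley-Zygmund inequality yields
$$\Pr(Z\ge1/4)\ge\frac1{192\,g^2J}. \tag{9}$$

**From $Z$ to a count.** A counted node contributes at most
$$\exp\{-j\log m-q(\Lambda-H-c_j)\}$$
to $Z$. Uniformly for $j\in I$, Stirling's formula together with (6) and (7) gives
$$
\begin{aligned}
j\log m&=sj\log g+o(g),\\
qc_j&=sj\log g-sg+O(\xi g)+o(g),\\
q(\Lambda-H)&=s\Lambda+g+o(g).
\end{aligned}
$$
The constant in $O(\xi g)$ is absolute, and the terms $sj\log g$ cancel. If $Z\ge1/4$, the number of counted nodes is therefore at least
$$\exp\{s\Lambda+(1+s-O(\xi)-o(1))\,g\}. \tag{10}$$

**Many subtrees.** Every node of $\mathcal T$ has at least two children. Following only first and second children gives $2^{j_0}\ge Jg^3$ nodes $o$ at depth $j_0$. Call such a node *cheap* if the logarithms of the degrees of its strict ancestors sum to at most $j_0\log g$.

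This sum has mean $O(j_0)$, because $\mathbb E\log\mathcal D$ and $\mathbb E\log\mathcal D^*$ are finite. Two applications of Markov's inequality show that at least half of the nodes $o$ are cheap, with probability $1-O(1/\log g)$.

The subtrees rooted at these nodes are independent of one another and of the degrees of the strict ancestors. By (9), some cheap node has $Z\ge1/4$ with probability at least $1-O(1/\log g)-e^{-g/384}$.

A counted node $v$ below a cheap node satisfies
$$-\log y_v\le-\log w_v+c_j\le\Lambda,$$
and its depth is $j_0+j\le2g$. The number of such nodes is at least (10). Replacing $\xi$ by a small constant multiple of $\xi$ proves the lemma. ∎
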